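# A SHORT PROOF THAT LINEAR RESTRICTED DIFFUSION NETWORKS ARE FACTOR ANALYZERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Marks and Movellan (2001) showed that linear restricted diffusion networks and factor analyzers with the same number of hidden units generate the same observable distributions. Their proof uses two eigenvalue decompositions and the inverses of two block matrices. A shorter known route uses Schur complements and the Woodbury identity. This paper gives a simpler proof, in which one argument yields both inclusions. We write the energy of either model twice, before and after completing the square. Each expression ends in a positive definite term that involves only the hidden units. An orthonormal basis for the first of these terms gives a restricted diffusion network, and an orthonormal basis for the second gives a factor analyzer.

## 1. INTRODUCTION

Marks and Movellan (2001) studied the restricted diffusion network (RDN), a continuous counterpart of the restricted Boltzmann machine. Their main result (their Theorem 2) is that linear RDNs and factor analyzers have the same observable distributions. They reach it by inverting the block matrices of both models and proving two preliminary results, each with its own eigenvalue decomposition.

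The shortest earlier route we know of comes from work on covariance estimation. Integrating out Gaussian hidden units subtracts a low-rank term from the observable block of the inverse covariance matrix (Chandrasekaran, Parrilo & Willsky, 2012). Identities of Woodbury type then convert between "diagonal minus low rank" inverse covariances and "diagonal plus low rank" covariances (Taeb & Chandrasekaran, 2016, Section 1.2; Wu, Qin & Zhu, 2018, Section 3.1).

Both routes calculate the observable distributions in order to compare them. The proof given here never calculates them. It only changes the coordinates of the hidden units, an operation that cannot affect the observable units.

The ingredients are standard. Completing the square is the textbook way of handling Gaussian densities (Bishop, 2006, Section 2.3), and Sokoloski (2024) gives a general account of passing between the feedforward and energy descriptions of such models. The freedom to transform the hidden variables is the classical indeterminacy of factor analysis, and it also underlies both preliminary results of Marks and Movellan. Our contribution is to apply this freedom directly to the energy, normalizing one term at a time, so that Gram–Schmidt orthonormalization suffices.

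## 2. DIFFUSION NETWORKS

The state of a linear diffusion network obeys

$$dX(t) = -aX(t)\,dt + \sqrt{2}\,dB(t) \tag{1}$$

where $a$ is symmetric and positive definite and $B$ is standard Brownian motion. The solution is $e^{-at}X(0)$ plus a centered Gaussian vector with covariance $a^{-1}(I-e^{-2at})$. Its limit distribution therefore has density

$$p(x) \propto \exp\left(-\tfrac12\, q(x)\right), \qquad q(x) = x^T a x. \tag{2}$$

Whenever a model has a density of this kind, we call $q$, which is twice the energy, the *form* of the model. We split $x$ into an observable part $o \in \mathbb{R}^{n_o}$ and a hidden part $h \in \mathbb{R}^{n_h}$. The *observable distribution* is the marginal

$$p(o) \propto \int \exp\left(-\tfrac12\, q(o,h)\right) dh. \tag{3}$$

The dimensions $n_o$ and $n_h$ are arbitrary and remain fixed throughout.

## 3. FACTOR ANALYSIS

A factor analyzer generates observations by

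$$O = cH + Z \tag{4}$$

where the loading matrix $c$ is any $n_o \times n_h$ matrix, and $H \sim N(0,I)$ and $Z \sim N(0,\Psi)$ are independent. The matrix $\Psi$ is diagonal with positive diagonal entries. Marks and Movellan also assume positivity, since they use $\Psi^{-1}$; without it the model could be a point mass, which Equation 3 never is.

Multiplying $p(o \mid h)$ by $p(h)$ shows that factor analyzers are exactly the models with form

$$q(o,h) = (o-ch)^T\Psi^{-1}(o-ch) + h^Th. \tag{5}$$

This form is positive definite, because its two nonnegative terms vanish together only at the origin. We write $\mathcal{F}^o$ for the set of observable distributions of factor analyzers.

## 4. RESTRICTED DIFFUSION NETWORKS

In a linear RDN, every connection joins an observable unit to a hidden unit:

$$a = \begin{bmatrix} d_o & -w_{oh} \\ -w_{oh}^T & d_h \end{bmatrix} \tag{6}$$

with $d_o$ and $d_h$ diagonal. Their diagonal entries are positive because $a$ is positive definite. Thus the forms of linear RDNs are exactly the positive definite forms

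$$q(o,h) = o^Td_o\,o - 2\,o^Tw_{oh}h + h^Td_hh \tag{7}$$

with $d_o$ and $d_h$ diagonal. We write $\mathcal{D}^o$ for the set of their observable distributions.

## 5. FACTOR ANALYSIS AND DIFFUSION NETS

We can now prove the theorem of Marks and Movellan.

**Theorem :** $\mathcal{D}^o = \mathcal{F}^o$.

**Proof :** Let $q$ be the form of a model of either kind. Then $q(o,0) = o^Td\,o$, where $d$ is diagonal with positive diagonal entries. Since $d$ is invertible, the cross term of $q$ can be written as $-2\,o^Td\,c\,h$ for some matrix $c$. Hence

$$q(o,h) = o^Td\,o - 2\,o^Td\,c\,h + q(0,h). \tag{8}$$

The difference $q(o,h)-(o-ch)^Td\,(o-ch)$ therefore does not depend on $o$. Evaluating it at $o=ch$ gives

$$q(o,h) = (o-ch)^Td\,(o-ch) + q(ch,h). \tag{9}$$

Since $q$ is positive definite, both $q(0,h)$ and $q(ch,h)$ are positive definite quadratic forms in $h$. By Gram–Schmidt, each has an orthonormal basis.

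For any invertible matrix $s$, the form $q(o,sh)$ is positive definite and has the same observable distribution as $q$, because the substitution only multiplies the integral in Equation 3 by the constant $|\det s|^{-1}$. We choose $s$ in two ways.

[$\mathcal{F}^o \subset \mathcal{D}^o$] : Let the columns of $s$ be an orthonormal basis for $q(0,h)$, so that $q(0,sh)=h^Th$. By Equation 8, $q(o,sh)$ is the form of the linear RDN with $d_o=d$, $w_{oh}=dcs$ and $d_h=I$.

[$\mathcal{D}^o \subset \mathcal{F}^o$] : Let the columns of $s$ be an orthonormal basis for $q(ch,h)$, so that $q(csh,sh)=h^Th$. By Equation 9, $q(o,sh)$ is the form of the factor analyzer with $\Psi=d^{-1}$ and loading matrix $cs$. $\square$

## 6. EXAMPLE

The construction can be carried out by hand. Take the factor analyzer with $\Psi=I$ and

$$c = \begin{bmatrix} 1 & 2 \\ 1 & 0 \\ 1 & 0 \end{bmatrix}, \qquad \text{so that} \qquad q(0,h) = 4h_1^2+4h_1h_2+5h_2^2. \tag{10}$$

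Gram–Schmidt for $q(0,h)$, applied to the standard basis, gives

$$s = \frac14\begin{bmatrix} 2 & -1 \\ 0 & 2 \end{bmatrix}, \qquad w_{oh} = cs = \frac14\begin{bmatrix} 2 & 3 \\ 2 & -1 \\ 2 & -1 \end{bmatrix} \tag{11}$$

with $d_o=I$ and $d_h=I$. As an independent check, the observable covariance of the factor analyzer and the inverse observable covariance of the RDN are

$$I+cc^T = \begin{bmatrix} 6&1&1\\ 1&2&1\\ 1&1&2 \end{bmatrix}, \qquad I-w_{oh}w_{oh}^T = \frac1{16}\begin{bmatrix} 3&-1&-1\\ -1&11&-5\\ -1&-5&11 \end{bmatrix} \tag{12}$$

and their product is $I$. The original construction would instead require the eigenvectors of $c^Tc$, whose eigenvalues are $(7\pm\sqrt{17})/2$.

## 7. DISCUSSION

We proved the equivalence of linear RDNs and factor analyzers by completing one square and choosing an orthonormal basis. The proof covers all dimensions, places no condition on the rank of the loadings or weights, and preserves the number of hidden units. It also retains the correspondence $d_o=\Psi^{-1}$ found by Marks and Movellan.

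The argument shows why eigenvalues appear in their proof. They construct a joint distribution that belongs to both families at once. This calls for a basis that is orthonormal for $q(ch,h)$ and also orthogonal for $q(0,h)$, which is an eigenvalue problem. With such a basis, Equations 8 and 9 yield both of their preliminary results: $q(o,sh)$ describes an RDN with $\mathrm{Cov}(H)=I$, and also a factor analyzer whose form has no terms $h_ih_j$ with $i \neq j$. The main theorem needs only one normalization at a time.

Written out in full, the Woodbury route has four steps:

1. Identify the inverse observable covariance as a Schur complement of $a$.
2. Relate the positive definiteness of that complement to that of $a$.
3. Establish a matrix inversion identity and apply it in each direction, checking that the low-rank term stays positive semidefinite and of rank at most $n_h$.
4. Factor the low-rank term to recover the loadings or weights.

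Gram–Schmidt is our counterpart of the fourth step. The first three are replaced by Equation 9, a single completion of the square of the kind needed just to begin the first step. No inversion identity or rank argument remains, and positivity is automatic because every form that we normalize is a restriction of $q$.
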